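# Semi-deviation from a target and robust portfolio rules that learn an ambiguous mean return

Claude

*Autonomous unpublished manuscript*

**MSC:** 91G10, 91B30, 90C47

**Keywords:** Portfolio choice; Lower partial moments; Distributional robustness; Mean return ambiguity; Learning; Dynamic portfolio rules

**Abstract.** We study multi-period minimization of a lower partial moment with $n$ risky assets, a riskless asset and unconstrained positions. The covariance matrix is known and constant, while the mean and the shape of the return distribution are ambiguous. For an ellipsoid of means and order two, Pınar and Paç obtained a myopic minimax rule. Suppose that the horizon is even, and that the nominal squared Sharpe ratio $H$ and the ambiguity radius $\epsilon$ satisfy $H<1+\epsilon$. We give a closed-form rule that keeps their guarantee up to a factor arbitrarily close to one, uniformly in the horizon. Its worst-case risk is exponentially smaller than theirs whenever the mean stays fixed at a point of the ellipsoid other than the least favourable one. For a fixed mean in an arbitrary compact set and every order in $[1,2]$, we determine the exponential rate of the minimax risk by a one-period variational formula. If $h$ is the smallest Sharpe ratio in the set, the rate lies between $(1+h^2)^{-1}$ and $(1+h^2)^{-1/2}$, and both ends occur.

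## 1. Introduction

This paper determines how much a distributionally robust investor, who minimizes the semi-deviation of terminal wealth from a target, can gain by learning the mean return while trading.

Robust minimization of lower partial moments with a given mean and covariance matrix was solved for orders $0,1,2$ by Chen, He and Zhang [1]. A recent single-period development is the index tracking model of Cai and Song [2]. Pınar and Paç [3] added a riskless asset and let the mean range over an ellipsoid. Their Theorems 3 and 4 give the minimax rule of order two, in one period and in several. The rule is myopic, and it holds no risky asset once the ellipsoid contains a mean with zero excess return. Past returns affect it only through current wealth, although they carry information about a mean that persists.

Learning has been treated under other assumptions. Cvitanić and Karatzas [4] minimize expected shortfall in a diffusion market with uncertain drift. Bäuerle and MacKay [5] study mean–variance investment with a prior on the drift. Cover's universal portfolio [6] and the multilinear strategies of Garivaltis [7] aim at pathwise wealth guarantees. Closest in spirit is the work of Fiechtner and Blanchet [8] on linear-quadratic control under one unknown disturbance law with ambiguous moments. They show that a policy minimizing worst-case cost may ignore the observations, while a policy minimizing regret learns. Their noise is additive and their regret is logarithmic in the horizon. Here the position multiplies the noise, and learning changes the exponential rate of the risk.

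We strengthen the multi-period theorem of [3] in two directions. Throughout, the covariance matrix and the ambiguity set are the same in every period, and positions are unconstrained.

First, we improve the rule in its own setting of an ellipsoid and order two (Theorem 1). For even horizons and $H<1+\epsilon$, a closed-form rule is minimax up to any prescribed factor $1+\delta$, even if the mean is chosen anew in each period. If the mean is in fact constant, the new rule is exponentially better at every point of the ellipsoid except one. The assumption on $H$ covers the whole range $\epsilon\ge H$, in which the rule of [3] does not invest.

Second, for a constant mean we remove convexity and allow every order in $[1,2]$, including expected shortfall. Theorem 2 finds the exact exponential rate for every compact set of means. It also decides which positive Lipschitz rate profiles a policy can attain at all means simultaneously. Theorem 3 shows that not knowing the mean costs at most half of the exponent of the least favourable known mean, and that this is sharp. For order two and subsets of a sphere that contain an antipodal pair, Theorem 4 shows that a closed-form rule is optimal up to a constant factor at every even horizon.

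Several tools are borrowed. Weighted geometric means of probability laws are familiar from error exponents in hypothesis testing; see [9]. The policy of Theorem 2 follows Blackwell's approachability idea [10], implemented with exponential weights [11]. Comparing geometric means of laws with geometric means of matrices is an idea from quantum information theory [12].

Section 2 sets up the model. Section 3 treats ellipsoids, Section 4 treats compact sets, and Section 5 proves the square-root law for the rate.

## 2. Minimizing lower partial moments with an ambiguous mean: the myopic rule

Let $\xi_t\in\mathbb R^n$ be the risky returns in period $t=1,\dots,T$. Let $\Gamma\succ0$ be their conditional covariance matrix, $R>0$ the riskless return, and $e$ the vector of ones. With risky positions $x_t$, wealth satisfies $W_t=RW_{t-1}+x_t^\top(\xi_t-Re)$. The target $r$ satisfies $\tilde r=r-R^TW_0>0$. Put

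$$z_t=\Gamma^{-1/2}(\xi_t-Re),\qquad u_t=\frac{R^{T-t}}{\tilde r}\,\Gamma^{1/2}x_t,\qquad G_t=\frac{r-R^{T-t}W_t}{\tilde r}.$$

Then

$$G_0=1,\qquad G_t=G_{t-1}-u_t^\top z_t, \tag{1}$$

and the lower partial moment of order $m$ is $\tilde r^{\,m}\,\mathbb E(G_T)_+^m$. We take $1\le m\le2$. A *policy* $u$ makes each $u_t$ a Borel function of $z_1,\dots,z_{t-1}$.

A mean return $\mu$ corresponds to $\theta=\Gamma^{-1/2}(\mu-Re)$, and $|\theta|$ is its maximal Sharpe ratio. Let $\mathcal D(\theta)$ be the set of laws with mean $\theta$ and covariance matrix $I$. The *moment matrix* of a measure is the integral of $\hat z\hat z^\top$, where $\hat z=(1,z^\top)^\top$ and coordinates are numbered from $0$. On $\mathcal D(\theta)$ it equals $M_\theta$, where

$$M_\theta=\begin{pmatrix}1&\theta^\top\\ \theta&I+\theta\theta^\top\end{pmatrix},\qquad M_\theta^{-1}=\begin{pmatrix}1+|\theta|^2&-\theta^\top\\-\theta&I\end{pmatrix},\qquad \det M_\theta=1 .$$

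We also write $\Pi=\operatorname{diag}(0,I_n)$.

Let $U\subset\mathbb R^n$ be nonempty and compact. Let $\mathcal P_T(U)$ consist of the laws of $(z_1,\dots,z_T)$ under which each $z_t$, given the past, has covariance matrix $I$ and a mean in $U$. Set

$$\mathcal R_T(u,U)=\sup_{P\in\mathcal P_T(U)}\mathbb E_P(G_T)_+^m .$$

For a singleton we write $\mathcal P_T(\theta)$ and $\mathcal R_T(u,\theta)$. Minimizing $\mathcal R_T(u,U)$ is the adjustable robust problem of [3], in which the mean may switch. The problem with a *persistent* mean is

$$V_T(U)=\inf_u\sup_{\theta\in U}\mathcal R_T(u,\theta). \tag{2}$$

In both problems the shape of the conditional distribution may depend arbitrarily on the past. We denote by $\theta_0$ a point of $U$ of least norm, and put

$$h=|\theta_0|,\qquad b_0=\theta_0/(1+h^2).$$

We use the following tight bound from [1]:

$$\sup_{P\in\mathcal D(\theta)}\mathbb E_P(1-b^\top z)_+^2=(1-b^\top\theta)_+^2+|b|^2. \tag{3}$$

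We also use Bernoulli's inequality in the form

$$(1-a)_+^m\le(1-ma/2)_+^2,\qquad a\in\mathbb R. \tag{4}$$

For a finitely supported nonnegative measure $N$ on $\mathbb R^n$, define

$$\phi(N)=\inf_{b\in\mathbb R^n}\int(1-b^\top z)_+^m\,dN(z).$$

By scaling, $\int(G-u^\top z)_+^m\,dN\ge\phi(N)G_+^m$ for all $G\in\mathbb R$ and $u\in\mathbb R^n$. Integrating out $z_T,\dots,z_1$ in turn, we see that every policy satisfies

$$\int(G_T)_+^m\,dN^{\otimes T}\ge\phi(N)^T. \tag{5}$$

The next statement is our benchmark. For an ellipsoid and $m=2$ its rule is that of [3], and the remaining cases are a routine variation.

**Proposition 1.** *Every policy satisfies $\mathcal R_T(u,\theta_0)\ge(1+h^2)^{-T}$. If $U$ is convex, the myopic rule $u_t=\frac2m(G_{t-1})_+b_0$ has $\mathcal R_T(u,U)=(1+h^2)^{-T}$.*

**Proof.** Suppose $h>0$, and choose coordinates with $\theta_0=(h,0,\dots,0)$. Put $d=\sqrt{1+h^2}$. Let $N$ have mass $d^{-2}$ at the origin, with the remaining mass spread uniformly over the points $(d^2/h,\pm d/h,\dots,\pm d/h)$. Then $N\in\mathcal D(\theta_0)$ and $\phi(N)\ge d^{-2}$. If $h=0$, Jensen's inequality gives $\phi(N)\ge1$ for any finitely supported $N\in\mathcal D(0)$. In both cases (5) gives the lower bound.

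If $U$ is convex, then $\theta_0^\top\theta\ge h^2$ on $U$. By (3) and (4), each period multiplies $\mathbb E(G_t)_+^m$ by at most

$$\max_{\theta\in U}\,(1-b_0^\top\theta)_+^2+|b_0|^2=(1+h^2)^{-1}.\qquad\square$$

## 3. A multi-period rule that learns the mean: ellipsoidal ambiguity

In this section $m=2$ and $T=2k$. Given $b\in\mathbb R^n$ and $\kappa\ge0$, put $v=(1,-b^\top)^\top$ and $J=vv^\top-\kappa\Pi$. Define

$$F(z_1,\dots,z_T)=\frac1{(T-1)!!}\sum_{\mathcal M}\ \prod_{\{s,t\}\in\mathcal M}\Big[(1-b^\top z_s)(1-b^\top z_t)-\kappa\,z_s^\top z_t\Big],$$

where $\mathcal M$ runs over the $(T-1)!!$ partitions of $\{1,\dots,T\}$ into pairs. The *matching rule* $u^{b,\kappa}$ is

$$u_t=-\nabla_{z_t}F(z_1,\dots,z_{t-1},0,\dots,0). \tag{6}$$

The function $F$ is affine in each $z_t$ and equals $1$ at the origin. Hence (1) gives $G_t=F(z_1,\dots,z_t,0,\dots,0)$, and in particular $G_T=F$. For $\kappa=0$ we obtain $u_t=G_{t-1}b$, which is the myopic rule with coefficient $b$, not stopped at the target. The terms $z_s^\top z_t$ have mean $|\theta|^2$ when the mean persists, and they are the source of the gain.

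Let $\Omega=(\omega_0,\omega)$ be a standard normal vector in $\mathbb R^{1+n}$, independent of the returns, and put

$$\ell_t=\omega_0(1-b^\top z_t)+\mathrm i\sqrt\kappa\,\omega^\top z_t .$$

Isserlis' formula [13] expresses the expectation of a product of centred jointly Gaussian variables as the sum, over all pairings, of the products of the pair expectations. It gives

$$F=\frac{\mathbb E_\Omega[\ell_1\cdots\ell_T]}{(T-1)!!},\qquad u_t=\frac{\mathbb E_\Omega\big[\ell_1\cdots\ell_{t-1}\,\omega_0^{T-t}(\omega_0b-\mathrm i\sqrt\kappa\,\omega)\big]}{(T-1)!!}. \tag{7}$$

For fixed $n$, the positions can therefore be computed with a number of arithmetic operations polynomial in $T$.

Write $[\zeta^k]$ for the coefficient of $\zeta^k$ in a power series, and let $c_k=[\zeta^k](1-\zeta)^{-1/2}=\binom{2k}k4^{-k}$.

**Lemma 1.** *Let $\lambda_0,\dots,\lambda_n$ be the eigenvalues of $JM_\theta$. For every $P\in\mathcal P_T(\theta)$,*

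$$\mathbb E_PF^2=c_k^{-1}\,[\zeta^k]\prod_{j=0}^n(1-\lambda_j^2\zeta)^{-1/2}. \tag{8}$$

*Moreover, for $0\le\gamma<1/2$,*

$$\frac{\mathbb E(\omega_0^2+\gamma|\omega|^2)^k}{(T-1)!!}=c_k^{-1}[\zeta^k](1-\zeta)^{-1/2}(1-\gamma\zeta)^{-n/2}\le(1-2\gamma)^{-n/2}. \tag{9}$$

**Proof.** For a real symmetric matrix $S$, the moment generating function of $\Omega^\top S\Omega$ gives

$$\frac{\mathbb E(\Omega^\top S\Omega)^k}{(2k-1)!!}=c_k^{-1}[\zeta^k]\det(I-\zeta S)^{-1/2}. \tag{10}$$

Both sides are polynomials in the entries of $S$, so (10) also holds for complex symmetric $S$.

Write $\ell_t=\Omega^\top\Xi\hat z_t$, where $\Xi$ has first row $v^\top$ and remaining rows $(0,\mathrm i\sqrt\kappa I)$. Then $\Xi^\top\Xi=J$. Let $\ell'_t$ be formed with an independent copy $\Omega'$ of $\Omega$. Given $\Omega$, $\Omega'$ and the past returns, the expectation of $\ell_t\ell_t'$ is $\Omega^\top B\Omega'$, where $B=\Xi M_\theta\Xi^\top$.

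Successive conditioning shows that $\prod_t|\hat z_t|^2$ is integrable, so Fubini's theorem applies. By (7),

$$\mathbb E_PF^2=\frac{\mathbb E(\Omega^\top B\Omega')^{2k}}{((2k-1)!!)^2}=\frac{\mathbb E(\Omega^\top B^2\Omega)^k}{(2k-1)!!}.$$

The matrices $B$ and $JM_\theta$ have the same characteristic polynomial, so (10) yields (8).

The equality in (9) is again (10). Since $c_{j-1}/c_j=2j/(2j-1)\le2$, we have $c_{k-j}\le2^jc_k$. The middle term of (9) is thus at most $\sum_j2^j[\zeta^j](1-\gamma\zeta)^{-n/2}=(1-2\gamma)^{-n/2}$. $\square$

Now take the ellipsoid of [3]. In our coordinates it is

$$U=\{\theta:|\theta-\theta_{\rm nom}|\le\sqrt\epsilon\},\qquad H=|\theta_{\rm nom}|^2,$$

so that $h=(\sqrt H-\sqrt\epsilon)_+$. For $\epsilon<H$, the coefficient in Theorems 3 and 4 of [3] simplifies to $h/(\sqrt H(1+h^2))$, which gives the myopic rule of Proposition 1. Put

$$\rho(\theta)=(1-b_0^\top\theta)^2+|b_0|^2,\qquad\rho_{\min}=\min_U\rho .$$

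**Theorem 1.** *Let $m=2$, let $T$ be even, and suppose $H<1+\epsilon$. Fix $0<\gamma\le1/3$, and let $u$ be the matching rule with*

$$b=b_0,\qquad\kappa=\frac{\gamma\,\rho_{\min}}{1+(\sqrt H+\sqrt\epsilon)^2}.$$

1. *Against a mean that may switch within $U$,*
$$\mathcal R_T(u,U)\le(1-2\gamma)^{-n}\inf_{u'}\mathcal R_T(u',U).$$

2. *At each persistent mean $\theta\in U$, the myopic rule has risk $\rho(\theta)^T$, whereas*
$$\mathcal R_T(u,\theta)\le(1-2\gamma)^{-n/2}\lambda(\theta)^T .$$
*Here $\lambda(\theta)$ is the largest eigenvalue of $JM_\theta$. It satisfies $0<\lambda(\theta)\le\rho(\theta)$, and $\lambda(\theta)<\rho(\theta)$ for every $\theta\in U\setminus\{\theta_0\}$.*

**Proof.** If $\epsilon\ge H$, then $\theta_0=0$. Otherwise $\max_U\theta_0^\top\theta=h(\sqrt H+\sqrt\epsilon)=H-\epsilon$. In both cases

$$h^2\le\theta_0^\top\theta<1\qquad(\theta\in U). \tag{11}$$

It follows that $0<\rho(\theta)\le\rho_0:=(1+h^2)^{-1}$ on $U$. By the choice of $\kappa$, we also have $\kappa(1+|\theta|^2)\le\gamma\rho_{\min}$ on $U$.

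For the first part, let $P\in\mathcal P_T(U)$ have conditional means $\theta_t$. For fixed $\Omega$,

$$\mathbb E_P\big[|\ell_t|^2\mid z_1,\dots,z_{t-1}\big]=\omega_0^2\rho(\theta_t)+\kappa\,\omega^\top(I+\theta_t\theta_t^\top)\omega\le\rho_0(\omega_0^2+\gamma|\omega|^2).$$

Therefore $\|\ell_1\cdots\ell_T\|_{L^2(P)}\le\rho_0^k(\omega_0^2+\gamma|\omega|^2)^k$. Minkowski's integral inequality, (7) and (9) give

$$\|F\|_{L^2(P)}\le\rho_0^k(1-2\gamma)^{-n/2}.$$

Squaring and using Proposition 1 proves the first part.

For the second part, the myopic rule has $(G_T)_+=\prod_t(1-b_0^\top z_t)_+$. By (3) and (11), its risk at $\theta$ is at most $\rho(\theta)^T$. Independent returns whose law approaches the supremum in (3) show that equality holds.

The matrix $JM_\theta$ is similar to $aa^\top-\kappa Y$, where $a=M_\theta^{1/2}v$ and $Y=M_\theta^{1/2}\Pi M_\theta^{1/2}\succeq0$. We have $|a|^2=\rho(\theta)$ and $\|Y\|=1+|\theta|^2$. By Weyl's inequalities,

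$$(1-\gamma)\rho_{\min}\le\lambda(\theta)\le\rho(\theta),$$

and all other eigenvalues lie in $[-\gamma\rho_{\min},0]$. Since $\gamma\le(1-\gamma)^2$, their squares are at most $\gamma\lambda(\theta)^2$. The right side of (8) is nondecreasing in each $\lambda_j^2$, so (8) and (9) give the stated bound.

Finally, suppose $\lambda(\theta)=\rho(\theta)$. A unit top eigenvector $y$ then satisfies $(a^\top y)^2-\kappa y^\top Yy=|a|^2$. This forces $y$ to be parallel to $a$, and $a^\top Ya=0$. Hence $\Pi M_\theta v=0$, that is,

$$(1-b_0^\top\theta)\,\theta=b_0.$$

If $h=0$, this gives $\theta=0=\theta_0$. If $h>0$, it gives $\theta=c\theta_0$ with $(c-1)(h^2c-1)=0$. The root $c=h^{-2}$ is excluded by (11). $\square$

The factors in Theorem 1 do not depend on $T$, and they tend to one as $\gamma\to0$. The gain in the exponent also shrinks with $\gamma$, but it is strictly positive for each $\gamma>0$ and each $\theta\ne\theta_0$.

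Some restriction such as $H<1+\epsilon$ is needed. If $h<1\le H-\epsilon$, then $U$ contains $\theta=\theta_0/h^2\neq\theta_0$, where $\rho(\theta)=(1+|\theta|^2)^{-1}$. By Proposition 1, no policy improves on the myopic rule at that point.

For $b=0$ the spectrum is explicit. On the plane spanned by $(1,0)$ and $(0,\theta)$, the matrix $JM_\theta$ has trace $\tau=1-\kappa(1+|\theta|^2)$ and determinant $-\kappa$. Its eigenvalues are therefore

$$\lambda_\kappa(\theta)=\tfrac12\big(\tau+\sqrt{\tau^2+4\kappa}\big),\qquad-\kappa/\lambda_\kappa(\theta),\qquad-\kappa\ \ (n-1\text{ times}). \tag{12}$$

The formula also holds at $\theta=0$. The function $\lambda_\kappa$ equals $1$ at the origin and decreases strictly with $|\theta|$. Thus, when $\epsilon\ge H$, the myopic rule has risk $1$ at every mean, while the risk of the matching rule decays exponentially at every nonzero persistent mean in $U$.

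## 4. Distribution and mean return ambiguity: arbitrary compact sets

We return to $1\le m\le2$ and a general compact set $U$. Let $w$ be a probability measure with positive weights $w_1,\dots,w_K$ at finitely many points $\theta_1,\dots,\theta_K\in U$. Define the one-period quantity

$$\Lambda(w)=\sup_{P_1,\dots,P_K}\ \inf_{b\in\mathbb R^n}\ \sum_z(1-b^\top z)_+^m\prod_{i=1}^KP_i(z)^{w_i}, \tag{13}$$

where the supremum runs over finitely supported $P_i\in\mathcal D(\theta_i)$. For a positive Lipschitz function $\psi$ on $U$, put

$$\Lambda_\psi=\sup_w\frac{\Lambda(w)}{\prod_i\psi(\theta_i)^{w_i}},\qquad\Lambda(U)=\sup_w\Lambda(w).$$

Hölder's inequality gives $\Lambda(w)\le1$. The proof of Proposition 1 gives $\Lambda(\delta_\theta)\ge(1+|\theta|^2)^{-1}$. Hence $0<\Lambda_\psi<\infty$.

**Theorem 2.** *Let $1\le m\le2$, let $U$ be compact, and let $\psi$ be positive and Lipschitz on $U$. There is a constant $C=C(n,U,\psi)$ such that, for all $T\ge2$,*

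$$\Lambda_\psi^T\ \le\ \inf_u\sup_{\theta\in U}\frac{\mathcal R_T(u,\theta)}{\psi(\theta)^T}\ \le\ \Lambda_\psi^T\exp\!\big(C\sqrt T(\log T)^{3/2}\big).$$

*In particular, $V_T(U)^{1/T}\to\Lambda(U)$. Policies with $\mathcal R_T(u,\theta)\le\psi(\theta)^T\exp(o(T))$ uniformly on $U$ exist if and only if $\Lambda_\psi\le1$.*

The upper bound rests on a dual form of (13).

**Lemma 2.** *If $\lambda>\Lambda(w)$, there are $b\in\mathbb R^n$ and matrices $A_i\succeq0$ with $\operatorname{tr}(A_iM_{\theta_i})=1$ such that*

$$(1-b^\top z)_+^m\le\lambda\prod_{i=1}^K(\hat z^\top A_i\hat z)^{w_i}\qquad\text{for all }z\in\mathbb R^n. \tag{14}$$

**Proof.** We first exchange the supremum and the infimum in (13). Denote the sum there by $f(b,\mathbf P)$, where $\mathbf P=(P_1,\dots,P_K)$ ranges over a convex set. The function $f$ is continuous and convex in $b$, and concave in $\mathbf P$.

Every positive definite matrix is the moment matrix of a finitely supported nonnegative measure. We can therefore choose a tuple $\mathbf P^0$ whose components all charge the $2n$ signed unit vectors: put a small mass on these points, and represent the remaining positive definite matrix separately. Then $f(b,\mathbf P^0)\to\infty$ as $|b|\to\infty$.

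Choose $\eta\in(0,1)$ with $\Lambda(w)\le(1-\eta)\lambda$, and put

$$f_\eta(b,\mathbf P)=(1-\eta)f(b,\mathbf P)+\eta f(b,\mathbf P^0).$$

By concavity, $\min_bf_\eta(b,\mathbf P)\le\Lambda(w)$ for every $\mathbf P$. This minimum is attained in the compact convex set $\{b:\eta f(b,\mathbf P^0)\le\Lambda(w)\}$. Fan's minimax theorem [14] applies to a function that is continuous and convex in a variable ranging over a compact convex set, and concave in the other variable. It yields $b$ with $\sup_{\mathbf P}f_\eta(b,\mathbf P)\le\Lambda(w)$. Hence $\sup_{\mathbf P}f(b,\mathbf P)\le\lambda$.

Fix this $b$ and write $l(z)=(1-b^\top z)_+^m$. Define

$$\Phi(X_1,\dots,X_K)=\sup\sum_zl(z)\prod_iN_i(z)^{w_i},$$

where the supremum is over finitely supported nonnegative measures $N_i$ with moment matrices $X_i$. The domain of $\Phi$ is a convex cone with $\mathbf M=(M_{\theta_1},\dots,M_{\theta_K})$ in its interior. On this cone $\Phi$ is concave and positively homogeneous. It is finite by Hölder's inequality, because $l(z)/|\hat z|^2$ is bounded.

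Let $(B_1,\dots,B_K)$ be a supergradient of $\Phi$ at $\mathbf M$. Homogeneity gives

$$\Phi(X_1,\dots,X_K)\le\sum_i\operatorname{tr}(B_iX_i),\qquad\sum_i\operatorname{tr}(B_iM_{\theta_i})=\Phi(\mathbf M)\le\lambda .$$

Taking $N_i=t_i\delta_z$, we obtain

$$l(z)\prod_it_i^{w_i}\le\sum_it_i\,\hat z^\top B_i\hat z\qquad\text{for all }t_1,\dots,t_K\ge0 .$$

Thus each $B_i$ is positive semidefinite, and optimizing over the $t_i$ gives

$$l(z)\le\prod_i(\hat z^\top B_i\hat z/w_i)^{w_i}.$$

Since $l(0)=1$, no $B_i$ vanishes, so $a_i=\operatorname{tr}(B_iM_{\theta_i})>0$. Set $A_i=B_i/a_i$. The arithmetic–geometric mean inequality gives $\prod_i(a_i/w_i)^{w_i}\le\sum_ia_i\le\lambda$, and (14) follows. $\square$

**Proof of Theorem 2.** Write $\psi_i=\psi(\theta_i)$. For the lower bound, take $w$ and $P_1,\dots,P_K$ as in (13), and let $N=\prod_iP_i^{w_i}$. By Hölder's inequality and (5), every policy satisfies

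$$\sup_{\theta\in U}\frac{\mathcal R_T(u,\theta)}{\psi(\theta)^T}\ge\prod_i\bigg(\frac{\mathbb E_{P_i^{\otimes T}}(G_T)_+^m}{\psi_i^T}\bigg)^{w_i}\ge\frac{\int(G_T)_+^m\,dN^{\otimes T}}{\prod_i\psi_i^{w_iT}}\ge\bigg(\frac{\phi(N)}{\prod_i\psi_i^{w_i}}\bigg)^T.$$

Now take suprema over the $P_i$ and over $w$.

For the upper bound, note that $y^\top M_\theta y=(y_0+\theta^\top\bar y)^2+|\bar y|^2$ for $y=(y_0,\bar y)$. The triangle inequality therefore gives

$$M_\theta\preceq(1+|\theta-\theta'|)^2M_{\theta'}\qquad(\theta,\theta'\in\mathbb R^n). \tag{15}$$

Since $M_0=I$, it follows that $D^{-1}I\preceq M_\theta\preceq DI$ on $U$, where $D=(1+\max_U|\theta|)^2$.

Choose a $1/T$-net $\theta_1,\dots,\theta_K$ of $U$ with $\log K=O(\log T)$. Choose also a finite set $\mathcal W$ of positive weight vectors that is $1/T$-dense, in the $\ell^1$ norm, in the simplex of $\mathbb R^K$. For each $w\in\mathcal W$, apply Lemma 2 with $\lambda=(1+1/T)\Lambda_\psi\prod_i\psi_i^{w_i}$. Call the results $b_w$ and $A_{w,i}$, and put

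$$q_{w,i}(z)=\hat z^\top A_{w,i}\hat z+\frac{|\hat z|^2}{(n+1)DT}.$$

Since $\operatorname{tr}A_{w,i}\le D$, we have

$$\frac1{(n+1)DT}\le\frac{q_{w,i}(z)}{|\hat z|^2}\le D+1. \tag{16}$$

The expectation of $q_{w,i}$ under $\mathcal D(\theta_i)$ is at most $1+1/T$. By (15),

$$\mathbb E_P\,q_{w,i}\le(1+1/T)^3\qquad\text{if }P\in\mathcal D(\theta)\text{ and }|\theta-\theta_i|\le1/T. \tag{17}$$

We now define the policy recursively. In period $t$, let $p_t$ be the probability vector with

$$p_{t,i}\propto\exp\Big(-\eta\sum_{s<t}g_{s,i}\Big).$$

Let $w_t$ be a point of $\mathcal W$ nearest to $p_t$ in the $\ell^1$ norm, with ties broken in a fixed order. Hold $u_t=(G_{t-1})_+b_{w_t}$. After observing $z_t$, record the scores

$$g_{t,i}=\log\big(\psi_i\,q_{w_t,i}(z_t)/|\hat z_t|^2\big).$$

By (16), $|g_{t,i}|\le L$ for a deterministic $L=O(\log T)$. Take $\eta=L^{-1}\sqrt{2\log K/T}$.

For any sequence of losses in $[-L,L]^K$, exponential weights with this $\eta$ have regret at most $L\sqrt{2T\log K}$ [11, Theorem 2.2]. Replacing $p_t$ by $w_t$ costs at most $L$ in total. Hence, on every path and for every $i$,

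$$\sum_tw_t^\top g_t\le\sum_tg_{t,i}+E_T,\qquad E_T=L+L\sqrt{2T\log K}. \tag{18}$$

By (14),

$$(1-b_{w_t}^\top z_t)_+^m\le(1+1/T)\,\Lambda_\psi\,|\hat z_t|^2\exp(w_t^\top g_t).$$

Multiplying over $t$ and using (18), we obtain, for every $i$,

$$(G_T)_+^m\le\exp(1+E_T)\,(\Lambda_\psi\psi_i)^T\prod_{t=1}^Tq_{w_t,i}(z_t).$$

Given $\theta\in U$, choose $i$ with $|\theta-\theta_i|\le1/T$. Each $w_t$ depends only on the past. By (17), the last product has expectation at most $\exp(3)$ under every $P\in\mathcal P_T(\theta)$. Since $\log\psi$ is Lipschitz, $\psi_i^T=O(\psi(\theta)^T)$ uniformly in $\theta$ and $T$. Finally, $E_T=O(\sqrt T(\log T)^{3/2})$. $\square$

The lower bound uses only independent, identically distributed returns. Dependence on the past in the shape of the distribution therefore does not affect the rate. The policy in the proof has the myopic form, with its coefficient selected by the weights $w_t$. We make no claim that it can be computed efficiently.

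## 5. The cost of an unknown mean: a square-root law

We now bound $\Lambda(U)$ in terms of the smallest Sharpe ratio $h$ alone. With $\lambda_\kappa$ as in (12), put

$$\psi_\kappa(\theta)=\max\{\lambda_\kappa(\theta),\sqrt\kappa\},\qquad0<\kappa\le1 .$$

This function is positive and Lipschitz on compact sets. It equals $\sqrt\kappa$ whenever $1+|\theta|^2\ge1/\kappa$.

**Theorem 3.** *Let $1\le m\le2$ and let $U$ be compact. Then $\Lambda_{\psi_\kappa}\le1$ for every $\kappa\in(0,1]$, and*

$$\frac1{1+h^2}\ \le\ \Lambda(U)\ \le\ \frac1{\sqrt{1+h^2}} .$$

*The first inequality of the display is an equality if $U$ is convex. The second is an equality if $-\theta_0\in U$. In particular, the minimax risk $V_T(U)$ decays exponentially if and only if $0\notin U$.*

For $0<\alpha<1$ we use the weighted geometric mean

$$X\#_\alpha Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\alpha X^{1/2}.$$

By Kubo and Ando [15], it extends to positive semidefinite matrices. It is monotone in each argument and jointly superadditive. It satisfies $(aZ)\#_\alpha(a'Z)=a^{1-\alpha}(a')^{\alpha}Z$ for $a,a'\ge0$ and $Z\succeq0$.

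Let $J=\operatorname{diag}(1,-\kappa I_n)$, and let $\sigma(X)$ be the largest eigenvalue of $JX$. Define

$$\mathcal K=\{X\succ0:\ \det X=1,\ \Pi X^{-1}\Pi\preceq\Pi\},\qquad f(X)=\log\max\{\sigma(X),\sqrt\kappa\}.$$

Every $M_\theta$ belongs to $\mathcal K$, and $f(M_\theta)=\log\psi_\kappa(\theta)$.

**Lemma 3.** *If $X,Y\in\mathcal K$, then $X\#_\alpha Y\in\mathcal K$ and*

$$f(X\#_\alpha Y)\le(1-\alpha)f(X)+\alpha f(Y).$$

**Proof.** Write $X=SS^\top$ and $Y=S\Delta S^\top$, with $\Delta$ positive and diagonal. Then $X_\alpha:=X\#_\alpha Y=S\Delta^\alpha S^\top$. It has determinant one, and $X_\alpha^{-1}\preceq(1-\alpha)X^{-1}+\alpha Y^{-1}$. Hence $X_\alpha\in\mathcal K$.

Next we locate the spectrum of $JZ$ for $Z\in\mathcal K$. It has one positive eigenvalue $\sigma(Z)$ and $n$ negative eigenvalues $-\nu_1,\dots,-\nu_n$. They are the critical values of the quotient $y^\top Jy/y^\top Z^{-1}y$. On the $n$-dimensional subspace $y_0=0$, this quotient is at most $-\kappa$. The Courant–Fischer theorem gives $\nu_j\ge\kappa$ for all $j$.

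Since $\sigma(Z)\prod_j\nu_j=\kappa^n$, it follows that $\sigma(Z)\nu_j\le\kappa$ for all $j$. Consequently, whenever $\sigma(Z)>\sqrt\kappa$, the eigenvalue $\sigma(Z)$ is the spectral radius of $JZ$.

The spectral radius of $JX_\alpha$ equals $\|\Delta^{\alpha/2}S^\top JS\Delta^{\alpha/2}\|$. The matrix inside the norm is an entire function of $\alpha$, and its norm depends only on $\operatorname{Re}\alpha$. By Hadamard's three-lines theorem, this norm is log-convex in real $\alpha$. Thus the continuous function $\alpha\mapsto f(X_\alpha)$ is convex near every point of $(0,1)$ at which it exceeds $\log\sqrt\kappa$.

Suppose that $f(X_\alpha)-(1-\alpha)f(X)-\alpha f(Y)$ has a positive maximum on $[0,1]$, and take the smallest maximizer. It lies in $(0,1)$, and there $f(X_\alpha)>\log\sqrt\kappa$. The difference is therefore convex near this maximizer, hence constant near it. This contradicts minimality. $\square$

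**Proof of Theorem 3.** Let $N$ and $N'$ be finitely supported measures whose moment matrices are bounded above by $X$ and $Y$. The properties of $\#_\alpha$ give

$$\sum_zN(z)^{1-\alpha}N'(z)^\alpha\hat z\hat z^\top=\sum_z\big(N(z)\hat z\hat z^\top\big)\#_\alpha\big(N'(z)\hat z\hat z^\top\big)\preceq X\#_\alpha Y .$$

Now let $N=\prod_iP_i^{w_i}$ as in (13). By induction on $K$ and Lemma 3, the moment matrix of $N$ is bounded above by some $X\in\mathcal K$ with

$$f(X)\le\sum_iw_i\log\psi_\kappa(\theta_i).$$

By (4), and by evaluating the quotient in the proof of Lemma 3 at $y=(1,0,\dots,0)$,

$$\phi(N)\le\min_{v_0=1}v^\top Xv=\frac1{(X^{-1})_{00}}\le\sigma(X)\le\prod_i\psi_\kappa(\theta_i)^{w_i}.$$

This proves $\Lambda_{\psi_\kappa}\le1$. For $\kappa=(1+h^2)^{-1}$ we have $\psi_\kappa\equiv\sqrt\kappa$ on $U$, which gives the upper bound on $\Lambda(U)$. The lower bound, and equality in it for convex $U$, follow from Proposition 1 and Theorem 2.

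Finally, suppose $\pm\theta_0\in U$ and $h>0$; for $h=0$ the two bounds coincide. Choose coordinates with $\theta_0=(h,0,\dots,0)$, and put $d=\sqrt{1+h^2}$. Let $Q$ be uniform on $\{\pm d\}\times\{\pm1\}^{n-1}$, and define

$$P_\pm(z)=\big(1\pm\theta_0^\top z/d^2\big)\,Q(z). \tag{19}$$

Then $P_\pm\in\mathcal D(\pm\theta_0)$ and $\sqrt{P_+P_-}=Q/d$. Since $Q$ has mean zero, Jensen's inequality gives $\phi(Q/d)=1/d$. Hence $\Lambda(U)\ge1/d$. $\square$

Persistence is essential in Theorem 3. If the mean may switch between $\pm\theta_0$, nature can always choose the sign that opposes the current position, and no policy has risk below $1$.

The first assertion of the theorem is also informative when $0\in U$. Fix any $h_1>0$ and take $\kappa=(1+h_1^2)^{-1}$. By Theorem 2, one policy has risk at most $(1+h_1^2)^{-T/2}\exp(o(T))$ at all means in $U$ with Sharpe ratio at least $h_1$. Its risk is at most $\exp(o(T))$ at the remaining means.

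When the Sharpe ratio is known and only the direction of the mean is unknown, the matching rule also attains the correct polynomial factor.

**Theorem 4.** *Let $m=2$, $T=2k$ and $h>0$. Suppose that $U\subset\{\theta:|\theta|=h\}$ contains an antipodal pair, and put $\beta=\operatorname{arsinh}h$. Then*

$$\frac1{1+\pi/(2\beta)}\ \le\ c_k\,(1+h^2)^{k}\,V_T(U)\ \le\ (1+h^{-2})^{(n-1)/2}.$$

*The upper bound is achieved by the matching rule with $b=0$ and $\kappa=(1+h^2)^{-1}$. For fixed $n$ and $h$, $V_T(U)$ is therefore of exact order $\sqrt T\,(1+h^2)^{-T/2}$ along even horizons.*

**Proof.** For this $\kappa$ and every $\theta\in U$, the eigenvalues (12) are $\sqrt\kappa$, $-\sqrt\kappa$, and $-\kappa$ with multiplicity $n-1$. By (8),

$$\mathbb E_PF^2=\frac{\kappa^k}{c_k}\,[\zeta^k](1-\zeta)^{-1}(1-\kappa\zeta)^{-(n-1)/2}\le\frac{\kappa^k}{c_k}(1-\kappa)^{-(n-1)/2}.$$

This is the upper bound.

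For the lower bound, use the laws (19) for the antipodal pair. Let $S$ be the sum of the signs of the first coordinates of $z_1,\dots,z_T$. Since $\exp(\pm\beta)=d\pm h$, the mixture $\frac12(P_+^{\otimes T}+P_-^{\otimes T})$ has density $Z=d^{-T}\cosh(\beta S)$ with respect to $Q^{\otimes T}$.

Under $Q^{\otimes T}$, every policy has $\mathbb EG_T=1$. The Cauchy–Schwarz inequality gives

$$1\le\mathbb E\big[Z\,(G_T)_+^2\big]\;\mathbb E[1/Z].$$

The first factor is at most $\sup_{\theta\in U}\mathcal R_T(u,\theta)$. The variable $S$ is even and takes each value with probability at most $c_k$. Hence

$$\mathbb E[1/Z]\le d^Tc_k\sum_{j\in\mathbb Z}\operatorname{sech}(2\beta j)\le d^Tc_k\Big(1+\frac\pi{2\beta}\Big).$$

This proves the lower bound. The last assertion follows from $c_k\sim(\pi k)^{-1/2}$. $\square$

## 6. Conclusion

For an ellipsoid with $H<1+\epsilon$, order two and an even horizon, the matching rule keeps the guarantee of the myopic rule up to an arbitrarily small relative loss. It improves on that rule exponentially at every persistent mean except the least favourable one. For a persistent mean in any compact set and orders between one and two, the optimal rate is given by the one-period formula (13). The corresponding exponent lies between one half and all of the exponent for the least favourable known mean.

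We have not determined the exact subexponential factor for general sets, nor an efficient policy attaining the rate $\Lambda(U)$. Ambiguity sets that vary with time also remain to be treated.
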